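\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Score}{\mathrm{Score}}

\begin{document}
\title{Scheduling Real-Time Traffic with Two Delay Bounds over
Unreliable Wireless Channels Is PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hou and Kumar reduced feasibility optimal scheduling of real-time
clients to maximizing, in each period, the expected debt-weighted number
of timely deliveries. For unreliable fixed-rate links with a common
delay bound, this amounts to sorting the clients. For heterogeneous
delay bounds they gave only a heuristic. We prove that two delay bounds
make the maximization PSPACE-complete. This holds even when channels are
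static, every client has one packet per period, every reliability is at
least $1/3$, and all numbers are written in unary. For some constant
$c$, approximating the optimum for $N$ clients within a factor
$1-N^{-c}$ is also PSPACE-hard. Admission control with margin $N^{-c}$
is PSPACE-hard under Turing reductions.

The difficulty is not confined to debt-based policies. Even with
unlimited computation between periods, feasibility optimal policies that
run polynomial-size circuits within each period exist if and only if
PSPACE $\subseteq$ P/poly. We also show, with no complexity assumption,
that margin $N^{-c}$ can require a controller with $2^{N^{\Omega(1)}}$
states. These are worst-case results for inverse polynomial margins.
They do not exclude efficient policies for a fixed margin.
\end{abstract}

\section{Introduction}

Voice, video and control applications need their packets delivered
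within a delay bound, and different applications need different bounds.
When they share a wireless Access Point (AP), transmissions fail at
random. After every acknowledgment, the AP must decide whether to serve
an urgent packet or one that can wait but may need many attempts. We
study how much computation these decisions require.

Hou and Kumar \cite{HK10} gave a general method for this setting. Each
client carries a debt, and in each period the AP maximizes a payoff, the
expected debt-weighted service. They turned the method into tractable
policies in two scenarios: error-free transmission with rate adaptation,
and unreliable transmission with a common delay bound. Their third
scenario has static unreliable channels and heterogeneous delay bounds.
There they offered a heuristic, leaving open whether a tractable
feasibility optimal policy exists.

We show that none exists unless PSPACE has polynomial-size circuits, and
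that two delay bounds suffice for this. Our hard systems have no fading
and no randomness in arrivals. Clients with the shorter bound have
perfect links, and all others have reliabilities in $[1/3,1/2]$. For
such systems with $N$ clients, and for an absolute constant $c$, we
prove the following.
\begin{enumerate}
\item Approximating the largest payoff within a factor $1-N^{-c}$ is
PSPACE-hard. Hence there is no fully polynomial approximation scheme
unless P $=$ PSPACE.
\item Distinguishing requirements that are feasible with margin $N^{-c}$
from infeasible ones is PSPACE-hard under Turing reductions.
\item Unless PSPACE $\subseteq$ P/poly, policies whose decisions within
a period are made by circuits of size polynomial in the input and
$1/\epsilon$ cannot fulfill all requirements feasible with margin
$\epsilon$. This holds whatever they compute between periods and however
slowly they converge.
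\item Unconditionally, some requirements feasible with margin $N^{-c}$
force the AP to use $2^{N^{\Omega(1)}}$ states within a period.
\end{enumerate}

The hardness comes from the following choice. Before the shorter bound
expires, the AP delivers some of the packets that could wait and
postpones the others. We tune the weights so that the best sets to
deliver are those with one client from each of several groups, and so
that all these sets tie to first order. The second-order terms couple
the chosen clients to each other and to the random time spent on them.
They define a game against a fair coin, and we show that this game can
verify an interactive proof.

Section \ref{sec:related} discusses earlier work. Section
\ref{sec:model} gives the model, and Section \ref{sec:policies} collects
basic facts on policies. Section \ref{sec:game} defines the game,
Section \ref{sec:embed} realizes it with two delay bounds, and Section
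\ref{sec:hard} proves it hard. Section \ref{sec:admission} applies this
to payoff maximization and admission control, and Section
\ref{sec:tractable} to general policies. Section \ref{sec:conclusion}
concludes.

\section{Related Work}\label{sec:related}

Hou, Borkar, and Kumar \cite{HBK09} have characterized feasibility and
given optimal policies for a common delay bound. Hou and Kumar have
extended the model to variable-bit-rate traffic \cite{HK09}, and to
fading and heterogeneous bounds \cite{HK10}. Jaramillo, Srikant, and
Ying \cite{JSY11} have treated heterogeneous bounds with per-slot
feedback. Their scheduler optimizes over all decision rules for a
period, and they reduce it to a greedy rule when the bounds coincide.
Deng, Wang, Chen, and Zhao \cite{DWCZ17} have described the capacity
region for general traffic through a Markov decision process with
exponentially many states. When flows have different periods and
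offsets, feasibility is co-NP-hard even without randomness, by a result
of Baruah, Rosier, and Howell \cite{BRH90}. That source of hardness is
absent here, since all packets arrive together.

Payoff maximization is also a classical machine scheduling problem:
preemptively schedule independent geometric jobs on one machine so as to
maximize the expected weight finished on time. Pinedo \cite{Pin83} has
given the index rule for exponential jobs with a common due date.
Papadimitriou \cite{Pap85} has proved PSPACE-hardness for a stochastic
scheduling problem with precedence constraints. Dean, Goemans, and
Vondr\'ak \cite{DGV08} have done so for variants of stochastic knapsack.
Moseley, Pruhs, Uetz, and Zhou \cite{MPUZ26} and Hwang \cite{Hwa26} have
recently proved \#P-hardness of computing the exact optimal total
completion time of independent two-point jobs on parallel machines. We
know of no earlier hardness result for geometric jobs on one machine
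with a common release time and different deadlines.

Our reduction borrows several ideas. Condon, Feigenbaum, Lund, and Shor
\cite{CFLS97} have derived inapproximability for stochastic problems
from interactive proofs that are checked at random places. We also use
the digit encoding familiar from subset sum, quadratic scoring of
forecasts \cite{Bri50}, and the random self-reduction of polynomials
\cite{BF90,Lip91}. The two substantial theorems that we use without
proof, due to Shamir and to Liu, are stated where they are needed.

\section{System Model}\label{sec:model}

We use the model of \cite{HK10} with a fixed rate, a static channel and
deterministic arrivals. Our lower bounds therefore also apply when
fading or random arrivals are allowed.

An AP serves $N$ clients in periods of $T$ slots. Each client $j$ gets
one packet at the start of each period, and the packet is dropped if it
is undelivered after $\tau_j\le T$ slots. In each slot the AP makes at
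most one transmission. A transmission to $j$ succeeds with probability
$p_j>0$, independently of the past, and the AP learns the outcome at
once. We write $\mu_j=1/p_j$ and $\mu(S)=\sum_{j\in S}\mu_j$. In the
description of a system, the $p_j$ are rational and $T$ is in unary.

\begin{definition}
A policy \emph{fulfills} a requirement vector $q\ge0$ if, for every
$\epsilon>0$, the probability that each client $j$ has averaged more
than $q_j-\epsilon$ deliveries per period tends to one. Such a $q$ is
\emph{feasible}. It is \emph{feasible with margin} $\epsilon\in(0,1)$ if
$q/(1-\epsilon)$ is feasible. A policy that takes $q$ as a parameter is
\emph{feasibility optimal} if it fulfills every $q$ that is feasible
with some margin.
\end{definition}

\begin{definition}
In a \emph{two-bound system}, $T\le2N$ and there are two kinds of
clients. \emph{Early} clients have $p_j=1$ and a common delay bound
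$L<T$. \emph{Late} clients have $p_j\in[1/3,1/2]$ and delay bound $T$.
\end{definition}

\section{Scheduling Policies}\label{sec:policies}

A \emph{rule} $\sigma$ maps the outcomes seen so far in a period to a
client with a pending packet, or to idling. Let $d(\sigma)$ be its
vector of delivery probabilities. By drawing its random choices in
advance, any policy can be viewed as picking a rule at the start of each
period.

\begin{lemma}\label{lem:region}
Let $\Pi$ be a set of rules. Some policy using only rules in $\Pi$
fulfills $q$ if and only if $q$ is dominated by a convex combination of
$\{d(\sigma):\sigma\in\Pi\}$.
\end{lemma}
\begin{IEEEproof}
Given the combination, draw a rule from it independently in each period
and apply the law of large numbers. Conversely, the expected average
delivery vector over any number of periods is such a combination. If $q$
is fulfilled, every limit point of these vectors dominates $q$. There
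are finitely many rules, so their convex hull is compact.
\end{IEEEproof}

For weights $w\ge0$, the \emph{payoff} of $\sigma$ is $w\cdot d(\sigma)$
and its \emph{loss} is $\sum_jw_j-w\cdot d(\sigma)$. Let $\OPT$ be the
largest payoff. The method of \cite{HK10} calls for a rule attaining
$\OPT$ when $w$ consists of the positive parts of the delivery debts.

To cover other methods as well, we charge a policy only for what it does
inside a period.

\begin{definition}
A policy has \emph{size} $s$ if every rule it uses is computed by a
Boolean circuit with at most $s$ gates. It has \emph{$s$ states} if
every rule it uses is run by an automaton with at most $s$ states. Here
the state and slot number determine the action and, together with the
outcome, the next state. In both cases the choice of the rule for each
period is unrestricted.
\end{definition}

The priority-based policies and the Adaptive-Allocation Policy of
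\cite{HK10} have polynomial size. So does any policy that uses
polynomial time and memory within a period.

\subsection{The Common Delay Bound Case}

Let $X_j$ be the number of transmissions that packet $j$ needs. It is
geometric with mean $\mu_j$. The following index rule is known
\cite{Pin83,HK10,JSY11}. We include the proof because we also need
(\ref{eq:overflow}).

\begin{lemma}\label{lem:index}
Suppose the pending packets $j_1,\dots,j_s$ all have $\Delta$ slots left
and are listed in nonincreasing order of $w_jp_j$. Serving them in this
order minimizes the expected weight lost, which is then
$\sum_iw_{j_i}\Prob\{X_{j_1}+\dots+X_{j_i}>\Delta\}$. Moreover,
\begin{equation}\label{eq:overflow}
\sum_i\mu_{j_i}\Prob\{X_{j_1}+\dots+X_{j_i}>\Delta\}
=E(X_{j_1}+\dots+X_{j_s}-\Delta)^+ .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Under any rule, the delivery probability of $j$ is $p_j$ times the
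expected number of transmissions to $j$. Summing by parts, the payoff is
a nonnegative combination of the expected times spent on the sets
$\{j_1,\dots,j_i\}$. The $i$th of these is at most
$E\min\{X_{j_1}+\dots+X_{j_i},\Delta\}$, and the stated order attains
all these bounds. Subtracting the equality for $i=s$ from
$\sum_i\mu_{j_i}$ gives (\ref{eq:overflow}).
\end{IEEEproof}

\section{A Selection Game}\label{sec:game}

We now define the game that links scheduling to interactive proofs. It
has $n$ disjoint \emph{groups} $G_1,\dots,G_n$, each with at least two
members, and $M$ members in all. Member $j$ has an integer \emph{label}
$a_j$ and a rational \emph{fee} $b_j$. Labels within a group are
distinct. The game also has a rational parameter $\zeta\in(0,1]$ and a
linear order $\prec$ on the groups, called the \emph{layout}. The layout
need not agree with the numbering of the groups.

Number the members $1,\dots,M$ by the layout, and by increasing label
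within each group. Two consecutive members of one group form an
\emph{edge}. Put $B=M^2$ and $k=B+M-n$, and number the edges
$B+1,\dots,k$ in order. Define
\[
\beta_i=\binom{2B}{i}4^{-B},\qquad
\ell_i=\sum_{i'<i}\beta_{i'},\qquad
\rho_i=\beta_i/\ell_i .
\]
Thus $\ell_i$ is the probability that $2B$ fair tosses give fewer than
$i$ heads.

\begin{lemma}\label{lem:binomial}
For $B\le i\le k+1$ we have $\beta_i\ge1/(8M)$. For $B<i\le k$ we have
$0<\rho_i\le1$ and $\rho_i-\rho_{i+1}\ge1/(64M^2)$.
\end{lemma}
\begin{IEEEproof}
We have $\beta_B\ge1/(2\sqrt B)$, and
$\beta_{B+s}/\beta_B\ge(1-s/B)^s\ge1/4$ for $0\le s\le M$. For $i>B$ we
have $\ell_i\ge1/2\ge\beta_i\ge\beta_{i+1}$. Hence
$\rho_i-\rho_{i+1}\ge\beta_i(1/\ell_i-1/\ell_{i+1})\ge\beta_i^2$.
\end{IEEEproof}

For each group, take the step function that equals $\rho_i$ between the
two labels of each of its edges $i$, and zero elsewhere. The \emph{dual
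label} $a^*_j$ of a member $j$ is the signed integral of this function
from $0$ to $a_j$.

A \emph{transversal} $S$ consists of one member of each group. We write
$a[g]$, $a^*[g]$ and $b[g]$ for the values of its member in $G_g$, and
put
\[
a(S)=\sum_ga[g],\qquad b(S)=\sum_gb[g],\qquad
Q(S)=\sum_{g'\prec g}a[g']\,a^*[g].
\]

\begin{definition}
In the \emph{selection game}, a fair coin is tossed repeatedly. Let
$t_s$ be the time of the $s$th head. At \emph{step} $s=1,\dots,n$, the
player sees $t_1,\dots,t_s$ and picks a member of any group not yet
used. With $S$ the resulting transversal and $\theta=t_n$, the player
pays
\begin{equation}\label{eq:J}
J(S,\theta)=(\theta+a(S))^2-\zeta Q(S)+b(S).
\end{equation}
A \emph{strategy} is a deterministic way of making the picks.
\end{definition}

\section{Realizing the Game with Two Delay Bounds}\label{sec:embed}

The next theorem is our main tool. It shows that every selection game
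with polynomially bounded data occurs inside a two-bound system.

\begin{theorem}\label{thm:embed}
Fix a constant $c_1$. Consider a game with $n$ sufficiently large in
which $M$, $1/\zeta$, and all $|a_j|$ and $|b_j|$ are at most $n^{c_1}$.
In polynomial time one can compute a two-bound system, weights in
$[1/2,3]$, and numbers $V_0$ and $\Gamma\ge n^{-O(1)}$ such that:
\begin{enumerate}
\item for every strategy, some rule has payoff at least
$V_0-\Gamma(EJ+n^{-c_1})$;
\item every rule induces a strategy such that the payoff of the rule is
at most $V_0-\Gamma(EJ-n^{-c_1})$.
\end{enumerate}
The picks of the induced strategy during the first $8n$ tosses can be
computed in polynomial time by running the rule. All reliabilities and
weights have numerators and denominators at most $n^{O(1)}$.
\end{theorem}

The construction uses a parameter $\delta=n^{-C}$, where the integer
constant $C$ is chosen last. In this section, $O^*(x)$ denotes a
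quantity of absolute value at most $n^{c}x$, where $c$ depends on $c_1$
but not on $C$.

\subsection{The Clients}

Put $L=8n$, $T=L+2B$, and
\[
\beta=\beta_{k+1},\qquad \omega=\zeta\beta,\qquad
\lambda=\ell_{k+1}-\omega/2,\qquad
\kappa=\beta\delta/2,\qquad \Gamma=\beta\delta^2 .
\]
Then $\omega\le\beta_k$, $1/\omega=O^*(1)$ and $\lambda\in[1/2,1]$.

There are $L$ early clients. The $i$th has weight $H(i)-H(i-1)$, where
\[
H(\theta)=\lambda\theta+(\kappa+\Gamma)\theta^2 .
\]
So the $\theta$ lightest early clients weigh $H(\theta)$ in total.

The late clients are the members $1,\dots,M$ and $B$ identical
\emph{blockers}, which all carry the index $0$. Put $z_0=0$ and
$z_j=a_j+c_g$ for $j\in G_g$. The integer offsets $c_g=O^*(1)$ are
chosen so that $z_0<z_1<\dots<z_M$. For $0\le j\le M$, set
\begin{equation}\label{eq:clients}
\mu_j=2(1+\delta z_j),\qquad w_j=\mu_j+\delta u_j+\delta^2v_j .
\end{equation}
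The numbers $v_j=O^*(1)$ are fixed in Lemma \ref{lem:cost}.

To define $u_j$, give each pair $(j,j+1)$, $0\le j<M$, a \emph{level}
$\bar\ell_j$. If the pair is edge $i$, its level is $\ell_i$. Otherwise
the next pair is some edge $i+1$, and the level is
$(\ell_i+\ell_{i+1})/2$. The levels lie in $[1/2,1]$ and increase
strictly with $j$. Let
\begin{equation}\label{eq:u}
u_M=0,\qquad u_j=u_{j+1}+\omega(z_{j+1}-z_j)/\bar\ell_j .
\end{equation}
Then $u_j=O^*(1)$, $u_j-u_{j+1}\ge\omega$, and
$w_jp_j=1+\delta u_j/2+O^*(\delta^2)$. For large $C$, therefore,
$w_jp_j$ decreases strictly with $j$, and we have a two-bound system
with weights in $[1/2,3]$.

\subsection{From Rules to Plans}

A \emph{plan} makes at most $L$ transmissions to undelivered late
clients and then stops, taking each decision from the earlier outcomes.
Let $\theta$ be its number of transmissions, $S$ the set it delivers,
and $R$ the set of remaining late clients. Let $\Lambda(R)$ be the
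minimum loss in Lemma \ref{lem:index} for the set $R$ and $\Delta=2B$.

The transmissions that a rule makes to late clients in the first $L$
slots form a plan, because the other slots among these have no random
outcome. The rule loses at least $\theta$ early packets, so its loss is
at least $E\{H(\theta)+\Lambda(R)\}$. Conversely, every plan gives a
rule with exactly this loss. That rule runs the plan, serves the
heaviest early clients until slot $L$, and then follows Lemma
\ref{lem:index}. It is therefore enough to study plans.

Put $\bar\mu=2n+2\delta\sum_gc_g$ and $D=\mu(S)-\bar\mu$, so that
$D=2\delta a(S)$ when $S$ is a transversal. Put
$\Phi(R)=\Lambda(R)-\lambda\mu(R)$.

\begin{lemma}\label{lem:wald}
Every plan satisfies $E\{H(\theta)+\Lambda(R)\}=E\Psi(S,\theta)$, where
\begin{equation}\label{eq:psi}
\Psi(S,\theta)=\lambda\mu(S\cup R)+\Phi(R)
+\kappa\Big[\sum_{j\in S}(\mu_j^2-\mu_j)+\bar\mu^2-D^2+2\theta D\Big]
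+\Gamma\theta^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
This is a form of Wald's identities. A transmission to $j$ changes
$\theta-\mu(S)$ by an amount with conditional mean $0$ and variance
$\mu_j-1$. It also raises $\sum_{j'\in S}(\mu_{j'}^2-\mu_{j'})$ by
$\mu_j-1$ in conditional expectation. Since $\theta\le L$, optional
stopping gives
\[
E\theta=E\mu(S),\qquad
E(\theta-\mu(S))^2=E\sum_{j\in S}(\mu_j^2-\mu_j).
\]
Now $\theta^2=(\theta-\mu(S))^2+2\bar\mu(\theta-\mu(S))+\bar\mu^2-D^2
+2\theta D$. Hence the bracket in (\ref{eq:psi}) has expectation
$E\theta^2$. The first two terms of (\ref{eq:psi}) add up to
$\lambda\mu(S)+\Lambda(R)$.
\end{IEEEproof}

\subsection{The Cost of a Plan}

\begin{lemma}\label{lem:cost}
One can compute numbers $v_j=O^*(1)$ and $\Psi_0$ in polynomial time
such that, for large $C$ and all $0\le\theta\le L$, the function
$\hat\Psi=(\Psi-\Psi_0)/\Gamma$ satisfies:
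\begin{enumerate}
\item $\hat\Psi(S,\theta)=J(S,\theta)+O^*(\delta)$ if $S$ is a
transversal;
\item $\delta^{-1/2}\le\hat\Psi(S,\theta)\le O^*(\delta^{-2})$
otherwise.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We expand $\Psi$ in powers of $\delta$. By (\ref{eq:clients}), $X_j$ is
distributed as a sum of independent geometric stages of mean $2$, where
the number of stages is itself geometric with mean $1+\delta z_j$. Call
all stages but the first \emph{extra}. If $Y$ is the number of extra
stages of $j$, then $E\binom Yr=(\delta z_j)^r$.

List the indices of $R$ as $j_1\le\dots\le j_s$. Let
$Z_i=z_{j_1}+\dots+z_{j_i}$, and let $Y_i$ be the total number of extra
stages of the first $i$ clients. Then
\begin{equation}\label{eq:moments}
EY_i=\delta Z_i,\qquad
E\binom{Y_i}2=\frac{\delta^2}2\Big(Z_i^2+\sum_{i'\le i}z_{j_{i'}}^2\Big),
\qquad E\binom{Y_i}3\le(\delta Z_i)^3 .
\end{equation}
A sum of $i$ stages exceeds $2B$ with probability $\ell_i$. Put
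$f(s)=2\sum_{i=1}^s(\ell_i-\lambda)$. Applying (\ref{eq:overflow}) once
to the clients and once to their stages gives
\begin{equation}\label{eq:phi}
\Phi(R)=Ef(s+Y_s)+\sum_{i=1}^s(\delta u_{j_i}+\delta^2v_{j_i})\,
E\ell_{i+Y_i}.
\end{equation}

\emph{Order zero.} The function $f$ is convex, with
$f(k+1)-f(k)=\omega$ and $f(k)-f(k-1)=\omega-2\beta_k\le-\omega$. So
$f(s)\ge f(k)+\omega$ for $s\ne k$. The differences of $f$ are bounded,
and hence
\begin{equation}\label{eq:zero}
\Psi=\lambda\mu(S\cup R)+f(s)+O^*(\delta).
\end{equation}
The first term is a constant.

Now suppose $s=k$, or equivalently $|S|=n$. The second forward
difference of $f$ at $k$ is $2\beta$, and $\ell_{i+1}-\ell_i=\beta_i$.
We apply Newton's forward difference formula to (\ref{eq:phi}). The
remainders are at most constant multiples of $\binom{Y_k}3$ for $f$ and
of $\binom{Y_i}2$ for $\ell$. By (\ref{eq:moments}),
\[
\Phi(R)=f(k)+\delta\Phi_1(R)+\delta^2\Phi_2(R)+O^*(\delta^3),
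\]
where
\begin{align}
\Phi_1(R)&=\sum_{i=1}^k(\omega z_{j_i}+\ell_iu_{j_i}),\notag\\
\Phi_2(R)&=\beta\Big(Z_k^2+\sum_iz_{j_i}^2\Big)
+\sum_i\beta_iu_{j_i}Z_i+\sum_i\ell_iv_{j_i}.\label{eq:phi2}
\end{align}
Also $D=O^*(\delta)$, so the term of (\ref{eq:psi}) with the factor
$\kappa$ equals
\begin{equation}\label{eq:kappa}
\kappa(2n+\bar\mu^2)+3\Gamma\sum_{j\in S}z_j+2\kappa\theta D
+O^*(\delta^3).
\end{equation}
This is a constant plus $O^*(\delta^2)$.

\emph{Order one.} Let $\varphi_i(j)=\omega z_j+\ell_iu_j$. By
(\ref{eq:u}),
\[
\varphi_i(j+1)-\varphi_i(j)=\omega(z_{j+1}-z_j)(1-\ell_i/\bar\ell_j).
\]
For $i\le B$, the only minimizer of $\varphi_i$ is therefore $j=0$. For
$B<i\le k$, the minimizers are the two ends of edge $i$. By Lemma
\ref{lem:binomial}, every other value of $\varphi_i$ exceeds the minimum
by at least $\omega/(16M)$.

Suppose every term of $\Phi_1$ is minimal. Then $R$ consists of all
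blockers and of $|G_g|-1$ members of each $G_g$, one for each edge. So
$S$ is a transversal. Conversely, if $S$ is a transversal, then $j_i=0$
for $i\le B$ and $j_i$ is an end of edge $i$ for $i>B$. Thus $\Phi_1$
has the same value for all transversals, and is larger by at least
$\omega/(16M)$ for every other $S$ with $|S|=n$.

\emph{Order two.} Let $S$ be a transversal. Call a function of $S$
\emph{additive} if it is a sum of terms that each depend on the pick in
at most one group. Since $Z_k$ is a constant minus $a(S)$, the first
term of (\ref{eq:phi2}) is $\beta a(S)^2$ plus an additive function.

Suppose the pick in $G_g$ moves from $j$ to $j+1$ along edge $i$. Then
$j_i$ changes from $j+1$ to $j$, and no other position of $R$ changes.
The sum of $\beta_{i'}u_{j_{i'}}$ over the edges $i'$ of $G_g$ rises by
$\beta_i(u_j-u_{j+1})=\omega\rho_i(a_{j+1}-a_j)$. This sum is therefore
$\omega a^*[g]$ plus a constant. For an edge $i$ of $G_g$, the number
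$Z_i$ equals $-\sum_{g'\prec g}a[g']$ plus a function of the pick in
$G_g$. For $i\le B$ we have $Z_i=0$. So the second term of
(\ref{eq:phi2}) is $-\omega Q(S)$ plus an additive function.

In (\ref{eq:kappa}) we now have $2\kappa\theta D=2\Gamma\theta a(S)$.
Collecting terms,
\[
\Psi=\text{const}+\Gamma\big[(\theta+a(S))^2-\zeta Q(S)\big]
+\delta^2\Big[\sum_{j\in S}e_j+\sum_i\ell_iv_{j_i}\Big]+O^*(\delta^3).
\]
Here the numbers $e_j=O^*(1)$ collect the additive functions above. They
are computable in polynomial time and do not depend on $v$ or $\delta$.
Set $v_j=0$ for the blockers and for the last member of each group. For
each edge $i=(j,j+1)$, set
\[
\ell_i(v_j-v_{j+1})=(\beta b_{j+1}-e_{j+1})-(\beta b_j-e_j).
\]
Then $v_j=O^*(1)$. Moving picks along edges as before shows that the
last bracket is $\beta b(S)$ plus a constant. Let $\Psi_0$ be the sum of
all the constants. This proves the first claim.

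For the second claim, if $|S|\ne n$, then (\ref{eq:zero}) gives
$\Psi-\Psi_0\ge\omega-O^*(\delta)$. If $|S|=n$ and $S$ is not a
transversal, then $\Psi-\Psi_0\ge\delta\omega/(16M)-O^*(\delta^2)$. In
both cases $\hat\Psi\ge\delta^{-1/2}$ for large $C$. The upper bound
holds because $\Psi-\Psi_0=O^*(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:embed}]
Let $V_0$ be the total weight of all clients minus $\Psi_0$. By Lemma
\ref{lem:wald}, the best payoff of a rule with a given plan is
$V_0-\Gamma E\hat\Psi$. Every late client has $p_j=1/2+O^*(\delta)$. So
the outcomes of a plan can be coupled with fair tosses, a head standing
for a success, so that they agree except with probability $O^*(\delta)$.

1) Given a strategy, let the plan always transmit to the member that the
strategy would pick if the next toss were a head. It stops after $n$
successes or $L$ transmissions. Since $p_j\ge1/3$ and $L=8n$, it has
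fewer than $n$ successes with probability $e^{-\Omega(n)}$. This event
contributes at most $O^*(\delta^{-2})e^{-\Omega(n)}$ to $E\hat\Psi$.
Likewise, the event $t_n>L$ contributes $O^*(1)e^{-\Omega(n)}$ to $EJ$.
Lemma \ref{lem:cost} and the coupling now give
$E\hat\Psi\le EJ+O^*(\delta)$ for large $n$.

2) Given a rule, run its plan on fair tosses. Call a decision
\emph{irregular} if it transmits to a blocker, transmits to a group that
already has a delivery, or stops with fewer than $n$ deliveries. The
\emph{induced strategy} picks the clients that the plan delivers, up to
the first irregular decision. After that it always picks the first
member of the first unused group.

Choose $U=O^*(1)$ that bounds $|J(S,\theta)|$ for $\theta\le L$, and
also bounds the conditional expectation of $\max_S|J(S,t_n)|$ given any
history of at most $L$ tosses. Let $J'$ equal $J$ if the plan delivers a
transversal, and $4U$ otherwise. For large $C$, Lemma \ref{lem:cost}
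gives $\hat\Psi\ge J'-O^*(\delta)$. By the coupling,
$E\hat\Psi\ge E_{\rm fair}J'-O^*(\delta)$.

If no decision is irregular, $J'$ is the cost of the induced strategy.
Given the history up to a first irregular decision, the plan ends
without a transversal with probability at least $1/2$. The conditional
mean of $J'$ is then at least $2U-U/2\ge U$, while that of the
strategy's cost is at most $U$. Hence $E_{\rm fair}J'\ge EJ$.

Finally, choose $C$ so that the errors above are at most $n^{-c_1}/2$.
Round the weights up to multiples of $n^{-C'}$, with $C'$ large enough
that no payoff changes by more than $\Gamma n^{-c_1}/2$.
\end{IEEEproof}

\section{Hardness of the Selection Game}\label{sec:hard}

A \emph{stochastic formula} is a 3-CNF formula whose variables are set
in a given order. Each variable is either \emph{random}, and set by a
fair coin, or \emph{chosen}, and set by a player who sees the earlier
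values. Its \emph{value} is the largest probability with which the
player can satisfy it. We use IP $=$ PSPACE, with public coins and
perfect completeness, after applying the Cook--Levin reduction to the
verifier (see also \cite{CFLS97}).

\begin{theorem}[Shamir \cite{Sha92}]\label{thm:shamir}
For every language in PSPACE and every length $\nu$, one can construct
in time polynomial in $\nu$ a stochastic formula with $\nu$ additional
free variables, with the following property. Substituting a word for the
free variables gives value $1$ if the word is in the language, and value
at most $1/2$ otherwise.
\end{theorem}

To encode a formula in the game, we must overcome three obstacles. The
player may use the groups in any order, the cost depends on the coin
only through $t_n$, and the labels have only $O(\log n)$ bits. For the
first two, we make each pick include a forecast of $t_n$. Scoring the
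forecasts enforces the order and records the coin. For the third, we
check only one random clause, and use the term $Q$ to read one of its
literals.

\subsection{The Construction}

Let $F$ be a stochastic formula with $m$ clauses, numbered
$0,\dots,m-1$. By repeating clauses and literals, we may assume that $m$
is a large power of two and that each clause has three literals. Number
the literal occurrences $o=1,\dots,3m$, and let $\mathrm{cl}(o)$ be the
clause of $o$. Let $h$ be $m$ plus the number of variables.

After the variables of $F$, add $\log_2m$ random \emph{seed} variables,
which name a clause in binary. After these, add three chosen
\emph{probe} variables $(o,1),(o,2),(o,3)$ for every $o$. Immediately
before each random variable, insert $h$ chosen \emph{padding} variables.
The variables of $F$ and the padding variables are called \emph{data}
variables. Number all variables $1,\dots,n-1$ in order. Then
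$h<n=O(h^2)$.

\emph{Groups.} For $g<n$, the group $G_g$ consists of the pairs $(x,r)$
with a value $x\in\{0,1\}$ and a \emph{forecast} $r\in\{1,\dots,10n\}$.
If variable $g$ is random, we keep only the pairs with $x\equiv r\pmod2$.
The group $G_n$ consists of all integer tuples $(r,y,o,z)$ with
$1\le r\le10n$, $0\le y\le10n^3$, $1\le o\le3m$ and $0\le z\le n$. Thus
$M=O(n^6)$. We write $x_g$ and $r_g$ for the value and forecast picked
in $G_g$.

\emph{Layout.} For each data variable $v$, form a block. It consists of
the probes $(o,1)$ of all occurrences $o$ of $v$, then $v$ itself, then
the probes $(o,2)$, and then the probes $(o,3)$. The layout lists these
blocks, then the seed groups, and $G_n$ last.

For $g<n$, the group $G_g$ has an even number of members. Let
$\bar\rho_g$ be the value of $\rho$ on its middle edge. It depends only
on the group sizes and the layout.

Let $P$ be a power of $n$ whose constant exponent is chosen last. In
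this section, $O^*$ hides a power of $n$ that does not depend on this
exponent. For an occurrence $o$ of $v$, solve
\begin{equation}\label{eq:alpha}
\sum_{u=1}^3\alpha_u=0,\qquad
\sum_{u=1}^3\bar\rho_{(o,u)}\alpha_u=0,\qquad
(\bar\rho_v-\bar\rho_{(o,1)})\alpha_1=\pm1 .
\end{equation}
The sign is $+$ for a positive literal and $-$ for a negated one. By
Lemma \ref{lem:binomial}, the solution exists and is $O(M^4)$. Choose
integers $I_{o,u}=P\alpha_u+O(1)$ with $\sum_uI_{o,u}=0$.

\emph{Labels.} For $g<n$, the member $(x,r)$ of $G_g$ has label
$Pgr+A_gx$, where
\[
A_g=\begin{cases}
2^iP^2&\text{if $g$ is the seed bit of place value $2^i$},\\
(3m+o)P^{2+u}+I_{o,u}P^7&\text{if $g$ is the probe $(o,u)$},\\
P^6&\text{if $g$ is a data variable}.
\end{cases}
\]
The member $(r,y,o,z)$ of $G_n$ has label
\[
-\big[r+Py+P^2\mathrm{cl}(o)+(3m+o)(P^3+P^4+P^5)+P^6z\big].
\]
For large $P$, each $A_g$ is a nonzero multiple of $P^2$, and labels
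within a group are distinct. For $g<n$, the middle edge of $G_g$
separates the members with $x=0$ from those with $x=1$.

\emph{Fees.} Put $\zeta=P^{-18}$ and $\gamma=P^{-4}$. For $g<n$, the
member $(x,r)$ of $G_g$ has fee $\gamma gr^2$. The member $j=(r,y,o,z)$
of $G_n$ has fee
\[
b_j=\gamma\Big[\binom n2r^2-2ry+\chi_o\Big]
+\zeta\big[Q_o-(r+a_j)a_j^*\big].
\]
Here $\chi_o$ is $1$ for a positive literal and $0$ for a negated one,
and
\[
Q_o=P^{14}\sum_{u'<u}\bar\rho_{(o,u)}I_{o,u'}I_{o,u}.
\]

\subsection{The Analysis}

Call an outcome a \emph{hit} if $\theta+a(S)=0$, and define
$\Score=\sum_{g=1}^ng(r_g-\theta)^2$.

\begin{lemma}\label{lem:hit}
Let $\theta\le10n$, and let $(r,y,o,z)$ be the pick in $G_n$. The
outcome is a hit if and only if all the following hold: $r=\theta$;
$y=\sum_{g<n}gr_g$; the seed names $\mathrm{cl}(o)$; the probes with
value $1$ are exactly the three probes of $o$; and exactly $z$ data
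variables have value $1$. On a hit,
\[
J=\gamma\big[\Score+\mathbf 1\{\text{literal $o$ is false}\}
+O^*(1/P)\big].
\]
Otherwise $J\ge\gamma(\Score+1)$.
\end{lemma}
\begin{IEEEproof}
Collect $\theta+a(S)$ by powers of $P$. For large $P$, the coefficients
of $1,P,\dots,P^6$ are integers smaller than $P$ in absolute value. So
they all vanish on a hit. For $u=1,2,3$, the coefficient of $P^{2+u}$
vanishes when $\sum_{o'}(3m+o')x_{(o',u)}=3m+o$. Two nonzero terms would
add up to more than $6m$, so this says that $o'=o$ gives the only
nonzero term. The other coefficients give the other conditions.
Conversely, the conditions imply a hit because $\sum_uI_{o,u}=0$.

Let $\hat A_g$ be $P^6$ for a data variable, $I_{o',u}P^7$ for the probe
$(o',u)$, and $0$ for a seed variable. Since $0<\rho_i\le1$, for $g<n$
we have
\[
a[g]=\hat A_gx_g+O^*(P^5),\qquad
a^*[g]=\bar\rho_g\hat A_gx_g+O^*(P^5).
\]
All labels and dual labels are $O^*(P^8)$. Therefore $\zeta Q(S)$ and
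$b(S)$ are $O^*(P^{-2})$. If the outcome is not a hit, then
$J\ge1-O^*(P^{-2})\ge\gamma(\Score+1)$.

Now consider a hit, and let $v$ be the variable of $o$. The terms of $Q$
that involve $G_n$ add up to $-(r+a[n])a^*[n]$. The other terms add up
to
\[
\sum_{g'\prec g\prec n}\bar\rho_g\hat A_{g'}\hat A_gx_{g'}x_g
+O^*(P^{13}).
\]
In this sum, pairs of probes contribute $Q_o$, and pairs of data
variables contribute $O^*(P^{12})$. Every data variable $g\ne v$ lies
before all three probes of $o$ or after all of them. In the first case
its pairs with these probes contribute
$P^{13}x_g\sum_u\bar\rho_{(o,u)}I_{o,u}=O(P^{13})$, by
(\ref{eq:alpha}). In the second case they contribute
$P^{13}x_g\bar\rho_g\sum_uI_{o,u}=0$. The pairs of $v$ with the probes
contribute
\[
P^{13}x_v\big(\bar\rho_vI_{o,1}+\bar\rho_{(o,2)}I_{o,2}
+\bar\rho_{(o,3)}I_{o,3}\big)=\pm P^{14}x_v+O(P^{13}),
\]
again by (\ref{eq:alpha}). Hence
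$Q(S)=Q_o-(r+a[n])a^*[n]\pm P^{14}x_v+O^*(P^{13})$.

Since $r=\theta$ and $y=\sum_{g<n}gr_g$, the fees add up to
$\gamma(\Score+\chi_o)+\zeta[Q_o-(r+a[n])a^*[n]]$. So
$J=\gamma[\Score+\chi_o\mp x_v+O^*(1/P)]$, and $\chi_o\mp x_v$ is the
indicator that the literal is false.
\end{IEEEproof}

At step $s$, the conditional mean of $\theta$ is
$\hat\theta_s=t_s+2(n-s)$. Call step $s$ \emph{honest} if the player
uses $G_s$ and forecasts $r_s=\hat\theta_s$. In an honest step, a random
variable receives the parity of $t_s$. Put $K_0=2\sum_gg(n-g)$.

\begin{lemma}\label{lem:score}
Let $s(g)$ be the step at which $G_g$ is used. Every strategy satisfies
\[
E\,\Score=K_0+E\sum_{g=1}^n\Big[g\big(r_g-\hat\theta_{s(g)}\big)^2
+(g-s(g))^2\Big].
\]
The sum is $0$ if all steps are honest, and at least $1$ otherwise.
\end{lemma}
\begin{IEEEproof}
Given the history at step $s$, the variable $\theta$ has mean
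$\hat\theta_s$ and variance $2(n-s)$. This history determines whether
$s(g)=s$ and, if so, determines $r_g$. Hence
\[
E(r_g-\theta)^2=E\big\{(r_g-\hat\theta_{s(g)})^2+2(n-s(g))\big\}.
\]
Multiply by $g$ and sum. Since $s(\cdot)$ is a permutation,
$2\sum_gg(g-s(g))=\sum_g(g-s(g))^2$. This gives the formula. All terms
in the sum are nonnegative integers, and they all vanish exactly when
all steps are honest.
\end{IEEEproof}

For $i\ge1$, let $g_i$ be the number that the $i$th variable of $F$
received in the construction, and let $g_0=0$. Let $\mathcal E_i$ be the
event that either one of the first $g_i$ steps is dishonest, or the
values given to the first $i$ variables of $F$ leave a formula of value
at most $1/2$.

\begin{theorem}\label{thm:game}
If $P$ is a sufficiently large constant power of $n$, then:
\begin{enumerate}
\item if $F$ has value $1$, some strategy has
$EJ\le\gamma(K_0+n^{-4})$;
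\item for every $i\ge0$, every strategy has
$EJ\ge\gamma\big(K_0+\Prob\{\mathcal E_i\}/(2n)-n^{-4}\big)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Choose $P$ so that Lemma \ref{lem:hit} holds with its error term at most
$n^{-5}$. The event $\theta>8n$ has probability $e^{-\Omega(n)}$. The
cost $J$, the score, and the sum in Lemma \ref{lem:score} have
polynomially bounded second moments. By the Cauchy--Schwarz inequality,
this event contributes exponentially little to their expectations. When
$\theta\le8n$, every $\hat\theta_s$ is an available forecast.

1) Play honestly while this is possible, and arbitrarily afterwards. Set
the chosen variables of $F$ so that $F$ is always satisfied. Give value
$1$ exactly to the three probes of one true literal $o$ in the clause
named by the seed. In $G_n$, pick the member that gives a hit. Lemmas
\ref{lem:hit} and \ref{lem:score} give the bound.

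2) Call the play \emph{bad} if some step is dishonest or the clause
named by the seed is false. By Lemmas \ref{lem:hit} and \ref{lem:score},
\[
EJ\ge\gamma(K_0+\Prob\{\text{bad}\}-2n^{-5}).
\]

To bound this probability, define a process $W$ along the play. After a
dishonest step, $W=0$. Until then, $W$ is the largest probability that
the named clause can be made true, given the values set so far, if the
remaining random variables were independent fair bits. At the end, $W$
is the indicator that the play is not bad. The process does not increase
at a chosen variable or at step $n$.

A gap $X$ between heads has $E(-1)^X=-1/3$. So for a random variable
$g$, given the history before its $h$ padding steps,
\begin{equation}\label{eq:parity}
\big|\Prob\{t_g\text{ is odd}\}-1/2\big|\le3^{-h}.
\end{equation}
Over these $h+1$ steps, $W$ therefore rises by at most $3^{-h}$ in
conditional expectation.

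On $\mathcal E_i$, we have $W\le1-1/(2m)$ after step $g_i$, because an
assignment that falsifies $F$ falsifies at least one of its $m$ clauses.
Hence $\Prob\{\text{bad}\}\ge\Prob\{\mathcal E_i\}/(2m)-n3^{-h}$. The
claim follows from $m\le n=O(h^2)$.
\end{IEEEproof}

\section{Payoff Maximization and Admission Control}\label{sec:admission}

We now combine the two constructions. The game built from $F$ has
polynomially bounded data. We apply Theorem \ref{thm:embed} to it, with
$c_1$ large enough that also $n^{-c_1}\le\gamma n^{-4}$, and call the
result \emph{the system of $F$}. It has $n\le N\le n^{O(1)}$ clients,
and $\Gamma\gamma\ge n^{-O(1)}$. By Theorem \ref{thm:game}, if $F$ has
value $1$, then
\begin{equation}\label{eq:yes}
\OPT\ge V_0-\Gamma\gamma(K_0+2n^{-4}).
\end{equation}
For every $F$, every rule $\sigma$ and every $i$,
\begin{equation}\label{eq:no}
w\cdot d(\sigma)\le V_0-\Gamma\gamma
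\big(K_0+\Prob\{\mathcal E_i\}/(2n)-2n^{-4}\big),
\end{equation}
where the probability refers to the strategy induced by $\sigma$.

\begin{theorem}\label{thm:payoff}
Deciding whether $\OPT\ge V$, for a given system, weights and threshold
$V$, is PSPACE-complete. Moreover, for some constant $c$, it is
PSPACE-hard to distinguish $\OPT\ge V$ from $\OPT\le(1-N^{-c})V$. This
holds for two-bound systems with weights in $[1/2,3]$ and with all
numerators and denominators written in unary.
\end{theorem}
\begin{IEEEproof}
The dynamic program over slots and pending sets can be evaluated depth
first. Its depth is $T$ and its numbers have polynomially many bits. So
$\OPT$ and an optimal action can be computed in polynomial space.

For hardness, take $F$ from Theorem \ref{thm:shamir} with the input word
substituted. If $F$ has value $1$, then (\ref{eq:yes}) holds. Otherwise
$\mathcal E_0$ is certain, and by (\ref{eq:no}), $\OPT$ lies at least
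$\Gamma\gamma/(4n)$ below the right side of (\ref{eq:yes}). This gap is
at least $N^{-O(1)}$, while $\OPT\le3N$. Take for $V$ a fraction with
polynomial denominator in the upper half of the gap.
\end{IEEEproof}

Admission control involves no weights. To reach it, we use a reduction
from optimization to membership that needs only inverse polynomial
precision.

\begin{theorem}[Liu \cite{Liu07}; see Theorem 5 of \cite{Gha10}]
\label{thm:liu}
Let $\mathcal K\subset\mathbb R^N$ be compact and convex. Suppose it
contains a known ball of radius $r_0$ and lies within distance $R_0$ of
the origin. Then the maximum over $\mathcal K$ of a linear function of
unit norm can be approximated within $\alpha$ in time polynomial in the
input length, $R_0$, $1/r_0$ and $1/\alpha$, given the following oracle.
The oracle accepts every point whose $\alpha'$-ball lies in $\mathcal K$
and rejects every point farther than $\alpha'$ from $\mathcal K$, where
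$1/\alpha'$ is polynomial in $N$, $R_0$, $1/r_0$ and $1/\alpha$.
\end{theorem}

\begin{theorem}\label{thm:admission}
For some constant $c$, the following problem is PSPACE-hard under
polynomial-time Turing reductions. Given a two-bound system and $q$,
accept if $q$ is feasible with margin $N^{-c}$, and reject if $q$ is
infeasible.
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{lem:region}, the feasible vectors form a polytope
$\mathcal K\subseteq[0,1]^N$. Serving a uniformly random client in the
first slot shows that $\mathcal K$ contains $[0,1/(3N)]^N$. Also,
$\OPT=\max_{q\in\mathcal K}w\cdot q$. By Theorems \ref{thm:payoff} and
\ref{thm:liu}, it suffices to implement the oracle for some
$\alpha'\ge N^{-O(1)}$.

Reject any point with a nonpositive entry, and pass all other points to
the admission test. Points outside $\mathcal K$ are rejected. If the
$\alpha'$-ball around $q$ lies in $\mathcal K$, then $q>0$ and
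$q/(1-\epsilon)\in\mathcal K$ for $\epsilon\le\alpha'/(2\sqrt N)$. So
$q$ is accepted when $c$ is large enough.
\end{IEEEproof}

\section{Limits on Computationally Tractable Policies}
\label{sec:tractable}

Theorem \ref{thm:payoff} does not by itself exclude tractable
feasibility optimal policies. A policy need not maximize the payoff, and
it may learn good rules over exponentially many periods. We now show
that good rules may have no short description at all. The idea is to let
the channel outcomes within a period supply the input of a hard
computation.

\begin{lemma}\label{lem:compute}
Let $F$ have value $1$, and let it begin with a block $\xi$ of random
variables followed by a block $\xi'$ of chosen variables. Suppose that,
for some function $\phi$, the remaining formula has value at most $1/2$
whenever $\xi'\ne\phi(\xi)$. For an absolute constant $c$, the system of
$F$ has a vector $q$, feasible with margin $N^{-c}$, with the following
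property. Every policy that fulfills $q$ uses a rule whose induced
strategy, with probability at least $1-10n^{-3}$, is honest through the
end of $\xi'$ and sets $\xi'=\phi(\xi)$.
\end{lemma}
\begin{IEEEproof}
Let $\sigma^*$ attain $\OPT$, and put $q=(1-N^{-c})d(\sigma^*)$. By
Lemma \ref{lem:region}, a policy that fulfills $q$ uses a rule with
payoff at least $(1-N^{-c})\OPT$. By (\ref{eq:yes}), this is at least
$V_0-\Gamma\gamma(K_0+3n^{-4})$ for large $c$. Apply (\ref{eq:no}) with
$i$ the index of the last variable of $\xi'$. It gives
$\Prob\{\mathcal E_i\}\le10n^{-3}$.
\end{IEEEproof}

\begin{theorem}\label{thm:size}
For the model of Section \ref{sec:model}, the following are equivalent.
\begin{enumerate}
\item PSPACE $\subseteq$ P/poly.
\item In every system, every feasible $q$ is fulfilled by a policy whose
size is polynomial in the description length of the system.
\item In every two-bound system, every $q$ feasible with margin
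$\epsilon$ is fulfilled by a policy whose size is polynomial in the
description length of the system and $1/\epsilon$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Suppose 1) holds. The vectors $d(\sigma)$ have a common denominator with
polynomially many bits. So each vertex of their convex hull is the
unique maximizer of a linear function with polynomially many bits,
namely the sum of the normals of $N$ independent constraints that are
tight there. As in Theorem \ref{thm:payoff}, an optimal action for this
function is computable in polynomial space. By 1), each vertex is
attained by a rule with a polynomial-size circuit. Lemma
\ref{lem:region} gives 2). Clearly 2) implies 3).

Suppose 3) holds, and fix a language in PSPACE and a length $\nu$. Let
$\mathbb F$ be a field of characteristic two with
$\nu+2\le|\mathbb F|\le2\nu+4$. Let $\phi:\mathbb F^\nu\to\mathbb F$ be
the multilinear extension of the indicator of the language on
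$\{0,1\}^\nu$. It is computable in polynomial space. Apply Theorem
\ref{thm:shamir} to the statement $\xi'=\phi(\xi)$. Make the bits of
$\xi$ random and the bits of $\xi'$ chosen, and place them first. The
resulting formula satisfies the hypotheses of Lemma \ref{lem:compute}.
By 3), the rule in that lemma has a circuit of size polynomial in $\nu$.

We use this circuit to compute $\phi$ on a given $\xi$. For each bit of
$\xi$ in turn, draw the tosses of its $h+1$ steps, and redraw them until
the parity of the last head time equals that bit. Draw all later tosses
freely. If $\xi$ is uniform, then by (\ref{eq:parity}) the resulting
sequence is within total variation distance $n3^{-h}$ of a fair one. Run
the induced strategy on it and output $\xi'$. We abort if any bit takes
more than $n$ draws, or if any draw or the run takes more than $8n$
tosses. This adds a superpolynomially small error. Fixing the random
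choices, we obtain a polynomial-size circuit that agrees with $\phi$ on
all but an $O(n^{-3})$ fraction of $\mathbb F^\nu$.

We finish with the self-reduction of \cite{BF90,Lip91}. Given any $\xi$,
choose a uniform direction $\eta\in\mathbb F^\nu$. Evaluate the circuit
at $\xi+t\eta$ for $\nu+1$ distinct nonzero values of $t$, and
interpolate to $t=0$. Each of these points is uniform, $\phi$ has degree
at most $\nu$, and $\nu\le n$. So the result is $\phi(\xi)$ with
probability $1-O(n^{-2})$. Taking a majority over polynomially many
trials and fixing the random choices gives a polynomial-size circuit
that is correct on all words of length $\nu$. This proves 1).
\end{IEEEproof}

One might also try to shrink the dynamic program for a period by
replacing the set of pending packets with a few summary statistics. The
next result limits this approach without any complexity assumption.

\begin{theorem}\label{thm:states}
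For some constant $c$ and infinitely many $N$, there are a two-bound
system with $N$ clients and a vector $q$, feasible with margin $N^{-c}$,
such that every policy fulfilling $q$ needs $2^{N^{\Omega(1)}}$ states.
\end{theorem}
\begin{IEEEproof}
Apply Lemma \ref{lem:compute} to the formula stating that $\xi'=\xi$,
where both blocks have $\nu$ bits. Then $N=\nu^{O(1)}$. Suppose the rule
in the lemma has $s$ states, and consider the step that sets the last
bit of $\xi$. If the play has been honest so far, the set of used groups
is fixed. The later picks then depend only on the later tosses and on
one of at most $sT+1$ configurations. A configuration is either a state
and a slot number, or the fact that an irregular decision has occurred.

The later tosses are independent of $\xi$. Once they are fixed, at most
$sT+1$ values of $\xi'$ can result. By (\ref{eq:parity}), each sequence
of $\nu$ parities has probability at most
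$(1/2+3^{-h})^\nu\le2^{1-\nu}$. Hence $1-10n^{-3}\le(sT+1)2^{1-\nu}$,
and $s\ge2^{\nu-O(\log\nu)}$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We have determined the complexity of the scenario for which \cite{HK10}
gave a heuristic. With one delay bound, sorting maximizes the payoff.
With two, the problem is PSPACE-complete, and it remains hard at inverse
polynomial accuracy on static channels with deterministic arrivals.
Admission control is PSPACE-hard as well, and feasibility optimal
policies of polynomial size exist exactly when PSPACE $\subseteq$
P/poly.

The exponents in our construction are large, and we have not tried to
reduce them. The results do not address typical instances, or algorithms
whose running time is polynomial for each fixed margin. They show that,
unless PSPACE $\subseteq$ P/poly, a general guarantee for heterogeneous
delay bounds cannot have a cost polynomial in both the size of the
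system and the inverse of the margin.

\begin{thebibliography}{99}
\bibitem{BRH90} S.~K. Baruah, L.~E. Rosier, and R.~R. Howell. Algorithms
and complexity concerning the preemptive scheduling of periodic,
real-time tasks on one processor. \emph{Real-Time Systems}, 2, 1990.
\bibitem{BF90} D.~Beaver and J.~Feigenbaum. Hiding instances in
multioracle queries. In \emph{Proc. STACS}, 1990.
\bibitem{Bri50} G.~W. Brier. Verification of forecasts expressed in
terms of probability. \emph{Monthly Weather Review}, 78, 1950.
\bibitem{CFLS97} A.~Condon, J.~Feigenbaum, C.~Lund, and P.~Shor. Random
debaters and the hardness of approximating stochastic functions.
\emph{SIAM J. Computing}, 26, 1997.
\bibitem{DGV08} B.~C. Dean, M.~X. Goemans, and J.~Vondr\'ak.
Approximating the stochastic knapsack problem: The benefit of
adaptivity. In \emph{Proc. FOCS}, 2004; \emph{Math. Oper. Res.}, 33,
2008.
\bibitem{DWCZ17} L.~Deng, C.-C. Wang, M.~Chen, and S.~Zhao. Timely
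wireless flows with general traffic patterns: Capacity region and
scheduling algorithms. \emph{IEEE/ACM Trans. Networking}, 25, 2017.
\bibitem{Gha10} S.~Gharibian. Strong NP-hardness of the quantum
separability problem. \emph{Quantum Information and Computation}, 10,
2010. arXiv:0810.4507.
\bibitem{HBK09} I-H. Hou, V.~Borkar, and P.~R. Kumar. A theory of QoS
for wireless. In \emph{Proc. INFOCOM}, 2009.
\bibitem{HK09} I-H. Hou and P.~R. Kumar. Admission control and
scheduling for QoS guarantees for variable-bit-rate applications on
wireless channels. In \emph{Proc. MobiHoc}, 2009.
\bibitem{HK10} I-H. Hou and P.~R. Kumar. Scheduling heterogeneous
real-time traffic over fading wireless channels. In \emph{Proc.
INFOCOM}, 2010. arXiv:0908.0587.
\bibitem{Hwa26} J.~Hwang. A QPTAS for stochastic scheduling of Bernoulli
jobs. arXiv:2610.11481, 2026.
\bibitem{JSY11} J.~J. Jaramillo, R.~Srikant, and L.~Ying. Scheduling for
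optimal rate allocation in ad hoc networks with heterogeneous delay
constraints. \emph{IEEE J. Selected Areas in Communications}, 29, 2011.
arXiv:1007.1626.
\bibitem{Lip91} R.~J. Lipton. New directions in testing. In
\emph{Distributed Computing and Cryptography}, DIMACS Series, vol.~2,
1991.
\bibitem{Liu07} Y.-K. Liu. \emph{The Complexity of the Consistency and
N-Representability Problems for Quantum States}. PhD thesis, University
of California, San Diego, 2007. Proposition 2.8.
\bibitem{MPUZ26} B.~Moseley, K.~Pruhs, M.~Uetz, and R.~Zhou. Minimizing
completion times of stochastic jobs on parallel machines is hard.
arXiv:2601.17425, 2026.
\bibitem{Pap85} C.~H. Papadimitriou. Games against nature. \emph{J.
Computer and System Sciences}, 31, 1985.
\bibitem{Pin83} M.~Pinedo. Stochastic scheduling with release dates and
due dates. \emph{Operations Research}, 31, 1983.
\bibitem{Sha92} A.~Shamir. IP $=$ PSPACE. \emph{J. ACM}, 39, 1992.
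\end{thebibliography}
\end{document}
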